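# Minimax augmented block designs for test versus test comparisons

Claude

*Autonomous unpublished manuscript*

*Abstract*: We ask how $v$ controls should be placed in $b$ blocks, $k$ to a block, so that the largest variance of a comparison between two unreplicated test treatments is as small as possible. A lower bound specific to this criterion is derived. It improves the available bound whenever $b>v$, and is attained precisely by copies of a symmetric BIB design. When $k\ge3$ and $v$ is large relative to $k$, the optimum is shown to be far from balanced. For all large $b$, and for every multiple $b$ of $v-k+1$, it is optimal to put the same $k-1$ controls in every block and let the other controls share the remaining plot. The competing designs need not be binary or equireplicate. Examples are given.

## 1. Introduction

In early variety trials there is often seed for only one plot of each test treatment. An augmented block design adds replicated controls, through which test treatments in different blocks can be compared. The subdesign formed by the controls is called the primal. Comparisons between test treatments are the main purpose of the trial, and the $MV_{tt}$-criterion is the largest variance among them.

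These designs go back to Federer (1956). Herzberg and Jarrett (2007) studied the average variance for certain equireplicate primals, and Haines (2021) gave formulae and algorithms for the $A$- and $MV$-criteria. Bailey and Mukerjee (2026) treated the case where no replication exceeds two. The classical $MV$-optimality results, such as those of Takeuchi (1961) and Jacroux (1983), concern designs with a constant block size. They bear on $MV_{tt}$ through the dual of the primal, and hence only for equireplicate primals.

Our starting point is Mukerjee (2023), who bounded the $MV_{tt}$-criterion over all primals by replacing the maximum with an average. He found balanced incomplete block (BIB) designs and related designs to be highly efficient, noted the scarcity of bounds made for the $MV$-criteria, and called for sharper ones. We ask which primal actually minimizes $MV_{tt}$, and whether it treats the controls alike. The main findings are as follows.

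(a) We obtain a sharper bound for all $b>v$ and find every primal attaining it. These are the repetitions of a single symmetric BIB design.

(b) Call a primal a *sunflower* if $k-1$ controls occur once in every block and the others share the remaining plot. Let $k\ge3$, and let $v-k+1$ divide $b$. Then a sunflower is better than every BIB design if $v>k^2-k+1$, and better than every equireplicate primal if $v>8k^2$.

(c) Our principal result is that a sunflower is then the unique optimal primal, once $v$ exceeds a fixed polynomial in $k$. A sunflower is also optimal for all large $b$, without any divisibility condition.

For illustration, take $(b,v,k)=(36,9,3)$. BIB designs exist, and all have $MV_{tt}=2.741$. The blocks $\{1,2,i\}$, $3\le i\le9$, each used five or six times, give $2.733$.

Designs with a treatment in every block are the queen-bee designs of Bailey and Cameron (2013), where they arise because replication is very low. Here the effect persists however large the replication is. The alternative between a symmetric design and a sunflower recalls the theorem of Deza (1974) that more than $k^2-k+1$ distinct $k$-sets with a constant intersection size must form a sunflower. Our competitors have no prescribed intersections, and that theorem is not used.

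Section 2 recasts the criterion as a diameter. Section 3 gives the lower bounds, Section 4 the optimality of sunflowers, and Section 5 some examples. Section 6 states what remains open. The longer proofs are in the appendices.

## 2. Preliminaries

Let $2\le k<v$ and write $\ell=k-1$. Let $D(b,v,k)$ be the class of all connected primals with $v$ controls and $b$ blocks of size $k$. Each block is augmented by at least one test treatment. We assume additive fixed block and treatment effects, and uncorrelated errors with a common variance, taken as the unit.

Let $N=(n_1,\dots,n_b)$ be the incidence matrix of the primal and $R$ the diagonal matrix of its replications. Put $C=R-NN^T/k$ and $\tilde C=kI-N^TR^{-1}N$. Write $e_i$ for unit vectors, $1$ for a vector of ones and $+$ for the Moore-Penrose inverse. By Mukerjee (2023, Proposition 2 and Section 5),
$$MV_{tt}=2+\max_{j\ne j'}(e_j-e_{j'})^T\tilde C^+(e_j-e_{j'})\ \ge\ 2+\frac2k+\frac{2(v-k)}{k(bk-v)}.\tag{1}$$
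A primal is called optimal if it minimizes $MV_{tt}$ over $D(b,v,k)$.

From now on a *block* is a vector $n$ of $v$ nonnegative integers with sum $k$. Given a probability distribution $\mu$ on blocks, let $n,n'$ be independent draws from it. Write $E$ for expectation and $E'$ for expectation over $n'$ alone. Define
$$p=En,\quad P=\mathrm{diag}(p),\quad \Omega=(Enn^T-P)/\ell,\quad L=P-\Omega .$$
The matrix $\Omega$ has nonnegative entries and $\Omega1=p$. Hence $L1=0$ and $L$ is nonnegative definite (nnd). So is $(k/\ell)P-L=Enn^T/\ell$. We call $\mu$ a *design measure* if $L$ has rank $v-1$, and then put $a_i=1/p_i$ and
$$\Phi(n,n')=\tfrac12(n-n')^TL^+(n-n'),\qquad \Phi(\mu)=\max\Phi(n,n'),$$
where the maximum is over the support of $\mu$. A primal defines a design measure through the relative frequencies of its blocks.

**Proposition 1**. *A primal in $D(b,v,k)$ with design measure $\mu$ has*
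$$MV_{tt}=2+\frac2k+\frac{2\Phi(\mu)}{bk\ell}.\tag{2}$$

*Proof*. We have $\tilde CN^T=kN^TR^{-1}C$. Thus $\tilde C(x/k+N^TC^+Nx/k^2)=x$ whenever $1^Tx=0$. Take $x=e_j-e_{j'}$ and note that $C=(b\ell/k)L$. □

The range of the maximum in $\Phi(\mu)$ depends on $\mu$. So the usual device of averaging a design over permutations of the controls can make it worse.

We shall often use the fact that, for nnd $S$ and $u$ in its column space,
$$u^TS^+u=\max_x\,(2u^Tx-x^TSx).\tag{3}$$
Let $W=E\Phi(n,n')$ and $c_i=p_i(e_i-p/k)^TL^+(e_i-p/k)$. The covariance matrix of $n$ is $k(P-pp^T/k)-\ell L$, and $P-pp^T/k=\sum_ip_i(e_i-p/k)(e_i-p/k)^T$. Therefore
$$W=k\sum_ic_i-\ell(v-1),\qquad c_i\ge(1-p_i/k)^2.\tag{4}$$
The inequality follows from Cauchy-Schwarz and $L_{ii}\le p_i$. Equality in it requires that $\Omega_{ii}=0$ and that $Le_i$ be proportional to $e_i-p/k$.

## 3. Lower bounds on the $MV_{tt}$-criterion

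*3.1 A bound for all primals*

A BIB design has $L=\{k/(v-1)\}(I-11^T/v)$. If its smallest block intersection has size $x$, then
$$\Phi=(v-1)(k-x)/k.\tag{5}$$
For copies of a symmetric BIB design, $x=k\ell/(v-1)$ and $\Phi=v-k$.

**Theorem 1**. *Every design measure has $\Phi(\mu)\ge v-k$, with equality if and only if $\mu$ is uniform on the blocks of a symmetric BIB design. Hence every primal in $D(b,v,k)$ satisfies*
$$MV_{tt}\ge2+\frac2k+\frac{2(v-k)}{k(bk-b)},\tag{6}$$
*with equality if and only if it consists of $b/v$ copies of one symmetric BIB design.*

*Proof*. By (4) and $\sum p_i=k$,
$$W\ge k(v-1)^2/v-\ell(v-1)=(v-1)(v-k)/v.$$
We now use the variance form of Jung's theorem (Lim and McCann, 2020, Theorem 1.10). It states that a distribution on $\mathbb R^m$ whose support has diameter $d$ has total variance at most $md^2/(2m+2)$, with equality only for the uniform distribution on the $m+1$ vertices of a regular simplex. The vector $(L^+)^{1/2}n$ lies in a space of dimension $v-1$ and has total variance $W$. Its support has squared diameter $2\Phi(\mu)$. So $W\le(v-1)\Phi(\mu)/v$, which gives the bound.

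If equality holds, then $\mu$ is uniform on $v$ blocks, every $p_i$ equals $k/v$, and equality holds throughout (4). So the blocks are binary and $L$ is a multiple of $I-11^T/v$. They therefore form a symmetric BIB design. The converse follows from (5). □

The bound (6) exceeds that in (1) exactly when $b>v$. By (5) and Theorem 1, every BIB design has $x\le k\ell/(v-1)$. If $v>k^2-k+1$, this forces $x=0$ and $\Phi=v-1$.

*3.2 A bound for equireplicate primals*

Put $A=P^{-1/2}\Omega P^{-1/2}$ and define the nonnegative quantities
$$K(n,n')=n^TP^{-1}n',\quad J(n,n')=n^TP^{-1}\Omega P^{-1}n',\quad \tau(n)=K(n,n)+J(n,n).$$
Note that $E'K=E'J=k$.

**Lemma 1**. *Let $\phi\ge\Phi(\mu)$. Put $\omega(n)=\{\phi-\tau(n)\}/2$, $M=\omega(n)+\omega(n')+K+J$ and $Y=EM$. Then $Y\le\phi-v+k+1$. On the support of $\mu$, $M\ge0$ and $2\omega\ge-(Y+2k)$.*

*Proof*. Taking $S=L$, $u=n-n'$ and $x=P^{-1}u$ in (3) gives $M\ge0$. Averaging over $n'$ and using $Y=2E\omega+2k$ gives the bound on $\omega$. Finally, $EK(n,n)\ge v$, and $EJ(n,n)=\mathrm{tr}A+\ell\,\mathrm{tr}A^2\ge\ell$ because $A$ has nonnegative entries and eigenvalue one. Thus $Y\le\phi-v-\ell+2k$. □

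**Theorem 2**. *Every equireplicate primal has $\Phi\ge v-1-3k^3/(v+k^2)$.*

*Proof*. Apply Lemma 1 with $\phi=\Phi(\mu)$. If $n$ and $n'$ have no common control, then $M\ge0=K$. Otherwise $M\ge K-(Y+2k)$, and this case has probability at most $p^Tp=k^2/v$. So $Y\ge k-(Y+2k)k^2/v$, that is, $Y\ge k-3k^3/(v+k^2)$. Now use $\Phi\ge Y+v-k-1$. □

## 4. Optimality of sunflower primals

*4.1 Case when $v-k+1$ divides $b$*

In a sunflower, call the $\ell$ controls common to all blocks the *core*, and the other $v-\ell$ controls *petals*. If $z$ is the indicator vector of the core, then $L(a_ie_i)=e_i-z/\ell$ for each petal $i$. Hence two blocks with distinct petals $i,i'$ have
$$\Phi(n,n')=(a_i+a_{i'})/2.\tag{7}$$
The maximum of (7) is a symmetric convex function of the petal replications. It is therefore least when these differ by at most one, and we then call the sunflower *even*. The uniform measure on the $v-\ell$ distinct blocks of a sunflower has $\Phi=v-k+1$. So, for all $v$ and $k$,
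$$v-k\le\inf_\mu\Phi(\mu)\le v-k+1.\tag{8}$$
Comparison with Section 3 gives the following.

**Corollary 1**. *Let $k\ge3$ and let $v-k+1$ divide $b$. The $MV_{tt}$-value of the even sunflower is*

(a) *within $2/(bk\ell)$ of the minimum over $D(b,v,k)$;*

(b) *smaller than that of every BIB design, if $v>k^2-k+1$;*

(c) *smaller than that of every equireplicate primal, if $v>2k^2(k+1)/(k-2)$.*

The next theorem shows that the upper value in (8) is the true one for large $v$.

**Theorem 3**. *There is an absolute constant $c$ such that, for $k\ge3$ and $v\ge ck^{17}$, every design measure has $\Phi(\mu)\ge v-k+1$. Equality holds only for the uniform measure on a sunflower. Hence, for such $v$ and $k$, every primal in $D(b,v,k)$ satisfies*
$$MV_{tt}\ge2+\frac2k+\frac{2(v-k+1)}{bk(k-1)}.$$
*If $v-k+1$ divides $b$, then the even sunflower is the unique optimal primal, up to relabelling.*

The proof is in Appendix 2, and uses a lemma from Appendix 1. It first shows that in any measure at least as good as the sunflower, each control is either very rare or has frequency bounded below in terms of $k$. It then shows that exactly $k-1$ controls are of the second kind.

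Some condition on $v$ is needed. If $k-1$ is a prime power and $v=k^2-k+1$, then a projective plane has $\Phi=v-k$. Thus the threshold in Corollary 1(b) is exact for these $k$, and that in (c) has the right order.

*4.2 Case of arbitrary large $b$*

The two optimal structures persist when their blocks cannot be repeated equally often. The following is proved in Appendix 3.

**Theorem 4**. *Fix $v$ and $k$. For all sufficiently large $b$, the following hold.*

(a) *If a symmetric BIB design with these $v$ and $k$ exists, then every optimal primal is obtained by repeating the blocks of one such design.*

(b) *If $k\ge3$ and $v\ge ck^{17}$, then the even sunflower is optimal.*

Part (b) identifies an exactly optimal primal whether or not $bk/v$ is an integer.

## 5. Examples

**Example 1**. Let $(b,v,k)=(14,7,3)$. Develop $\{1,2,4\}$ modulo 7 and use each block twice. The bound (1) certifies an efficiency of 0.993, while Theorem 1 shows that this primal is the unique optimum up to relabelling, with $MV_{tt}=2.762$. Every other BIB design with these parameters has the same matrix $C$, but it has two disjoint blocks and $MV_{tt}=2.810$. □

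**Example 2**. Table 1 compares the bounds with the values given by (2), (5) and (7). The first two rows have $v=k^2-k+1$, and the best BIB design is optimal. In the other rows $v$ is larger, and the sunflower is better than every BIB design. □

Table 1. *Bounds on, and values of, the $MV_{tt}$-criterion*

| $(b,v,k)$ | Bound (1) | Bound (6) | Best BIB design | Even sunflower |
|---|---|---|---|---|
| (14, 7, 3) | 2.743 | 2.762 | 2.762 | 2.806 |
| (26, 13, 4) | 2.549 | 2.558 | 2.558 | 2.583 |
| (36, 9, 3) | 2.707 | 2.722 | 2.741 | 2.733 |
| (84, 9, 3) | 2.683 | 2.690 | 2.698 | 2.694 |
| (40, 16, 4) | 2.542 | 2.550 | 2.563 | 2.556 |

## 6. Concluding remarks

The differences in Table 1 are small, because no primal can alter the term $2+2/k$ in (2). A sunflower also compares the controls poorly. For $(36,9,3)$ its largest control versus control variance is 0.600, against 0.222 for a BIB design. So, with many controls, equal replication has to be justified by criteria other than $MV_{tt}$.

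We have not found the true threshold in Theorem 3, and the exponent 17 reflects the method of proof. In view of Deza's theorem, one may ask whether $v>k^2-k+1$ suffices. The case $k=2$, $v\ge4$ is also left open. There the BIB design and the sunflower both have $\Phi=v-1$, so the uniqueness in Theorem 3 cannot hold. Finally, when $v$ is small and no symmetric design exists, (8) locates the optimum only within an interval of length one.

## Appendix 1: A change of measure

For a symmetric function $U(n,n')$ and any function $f$, the inequality $2|xy|\le x^2+y^2$ gives the familiar bound
$$E\{f(n)f(n')U\}\le E\{f(n)^2\,E'|U|\}.\tag{A.1}$$
It will be combined with the following lemma.

**Lemma 2**. *Let $h=h(n)$ be a vector of nonnegative integers with mean $\bar h$, let $S$ be nnd and let $g=g(n)>0$. Suppose that*
$$2x^TE(fh)-x^TSx\le E(gf^2)$$
*for all $x$ and all $f$ with $Ef=0$. Then there are $\theta,\chi\ge0$ with $\theta+\chi=Eg$, and a distribution on the support of $\mu$, under which the mean $q$ and covariance matrix $\Sigma$ of $h$ satisfy, for all $x$ and $i$,*
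$$x^T\Sigma x\le\theta\,x^TSx,\qquad \{x^T(q-\bar h)\}^2\le\chi\,x^TSx,\qquad \Sigma_{ii}\ge q_i-q_i^2.\tag{A.2}$$

*Proof*. Put $\theta=1/E(1/g)$ and $\chi=Eg-\theta\ge0$. Take the distribution with density $\theta/g$ relative to $\mu$. The function $f=x^T(h-q)/g$ has $Ef=0$ and $x^TE(fh)=E(gf^2)=x^T\Sigma x/\theta$. This gives the first inequality.

Under the new distribution, $g/\theta$ has mean one and variance $\chi/\theta$, and its covariance with $x^Th$ is $x^T(\bar h-q)$. So the second inequality follows from the first by Cauchy-Schwarz. The third holds because $h_i^2\ge h_i$. □

## Appendix 2: Proof of Theorem 3

Let $\gamma$ be a sufficiently large absolute constant. Put
$$t=\gamma k^4,\qquad \beta=\gamma^3k^{11},\qquad \varepsilon=1/(\gamma k),$$
and assume $v\ge\gamma^4k^{17}$. Constants in $O(\cdot)$ are independent of $k,v,\mu$ and $\gamma$. Suppose that $\Phi(\mu)\le v-\ell$. We must show that $\mu$ is uniform on a sunflower. In this appendix all blocks lie in the support of $\mu$, and $n_i$ denotes the $i$th entry of $n$.

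Apply Lemma 1 with $\phi=v-\ell$. Then $Y\le2$, $\omega\ge-(k+1)$ and $\tau\le\Lambda$, where $\Lambda=v+k+3$. Define
$$\delta(n)=\Lambda-\sum_ia_in_i,\qquad \nu(n)=\sum_ia_in_i(n_i-1)+J(n,n).$$
Then $\nu\ge0$ and
$$\delta\ge0,\qquad E\delta=k+3,\qquad 2\omega=\delta-\nu-(2k+2).\tag{A.3}$$
Call control $i$ *rare* if $a_i>\Lambda/2$, and *common* otherwise. Since $\delta\ge0$, every $a_i$ is at most $\Lambda$, and rare controls occupy at most one plot in any block.

**(a) Every common control has $a_i\le\beta$.**

Suppose instead that some control, labelled $0$, has $\beta<a_0\le\Lambda/2$. Define
$$\mathcal H=\{i:a_i\le t/(2k)\},\quad \mathcal V=\{i:t<a_i\le\Lambda-t\},\quad \mathcal Z=\{i:a_i>\Lambda-t\}.$$
Then $0\in\mathcal V$. Let $\mathcal B=\{n:\delta(n)>t/2\}$, so that $\mu(\mathcal B)\le4/(\gamma k^3)$ by (A.3). Put $\pi=\sum_{\mathcal Z}p_i$ and $s=k-\sum_{\mathcal H}p_i$.

A block with a plot from $\mathcal Z$ has no other plot from $\mathcal V\cup\mathcal Z$. Thus $\pi\le1$, and $A$ vanishes on $\mathcal Z\times(\mathcal V\cup\mathcal Z)$. A block outside $\mathcal B$ with no plot from $\mathcal Z$ must have at least two plots from outside $\mathcal H$. Hence
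$$s\ge2-\pi-2\mu(\mathcal B).\tag{A.4}$$
Write $\|\cdot\|_F$ for the Frobenius norm, and let $\alpha=\|A_{\mathcal{VV}}\|_F$. We shall obtain incompatible upper and lower bounds on $\alpha$.

*Step 1: a basic inequality.* Let $\mathcal G$ be either the whole support or the complement of $\mathcal B$. Both choices will be used. Put
$$\Delta_{\mathcal G}=E\{\delta(1-1_{\mathcal G})\},\qquad \tilde A=P^{-1/2}E\{(nn^T-\mathrm{diag}\,n)1_{\mathcal G}\}P^{-1/2}/\ell,$$
and $B=\tilde A-\rho\rho^T/k$, where $\rho=P^{1/2}1$. Entrywise, $0\le\tilde A\le A$. Also $\rho^T\tilde A\rho=k\mu(\mathcal G)$. Therefore
$$E(\nu1_{\mathcal G})\ge\ell\,\mathrm{tr}\tilde A+\ell\|\tilde A\|_F^2=\ell\,\mathrm{tr}\tilde A+\ell\|B\|_F^2+\ell+O(\varepsilon).\tag{A.5}$$
Let
$$U=(\omega1_{\mathcal G})(n)+(\omega1_{\mathcal G})(n')+\sum_{i\in\mathcal H}a_in_in_i'+J(n,n').$$
Always $U\ge-(2k+2)$. If both blocks lie in $\mathcal G$ and share no control outside $\mathcal H$, then $U=M\ge0$. The other pairs have probability at most $2\mu(\mathcal B)+\sum_{i\notin\mathcal H}p_i^2\le2\mu(\mathcal B)+2k^2/t$. So $E|U|=EU+O(\varepsilon)$. By (A.3),
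$$EU=-\ell-\Delta_{\mathcal G}-E(\nu1_{\mathcal G})+(k-s)+k+O(\varepsilon).$$
With (A.5), this yields
$$E|U|+s+\Delta_{\mathcal G}+\ell\,\mathrm{tr}\tilde A+\ell\|B\|_F^2\le2+O(\varepsilon).\tag{A.6}$$

*Step 2: the contribution of $\mathcal H$.* As integral operators on $L^2(\mu)$, $K$ and $J$ satisfy $\ell J=K^2-K$. So no eigenvalue of $J$ is below $-1/(4\ell)$. For $Ef=0$, (A.1) then gives
$$\sum_{i\in\mathcal H}a_i\{E(fn_i)\}^2\le E(gf^2),\qquad g=E'|U|+1/(4\ell).$$
Apply Lemma 2 with $h=(n_i)_{i\in\mathcal H}$ and $S=P_{\mathcal{HH}}$. It gives $k\theta\ge\mathrm{tr}\Sigma$ and $\chi\ge\sum_{\mathcal H}(q_i-p_i)^2/p_i$. Summing over those $i\in\mathcal H$ with $p_i\le1$, and then minimizing over each $q_i$, we get
$$E|U|+\frac1{4\ell}\ge\sum\Big\{\frac{q_i-q_i^2}{k}+\frac{(q_i-p_i)^2}{p_i}\Big\}\ge\sum\Big\{\frac{p_i(1-p_i)}k-\frac{p_i(1-2p_i)^2}{4k(k-p_i)}\Big\}.\tag{A.7}$$

Next fix $i\in\mathcal H$, and put $u=e_i-\rho_i\rho/k$ and $\tilde p_i=E(n_i1_{\mathcal G})$. Then $u^T\rho=0$, $|u|^2=1-p_i/k$ and $u^TBe_i=\tilde A_{ii}-\tilde p_i/k$. For $0\le z\le1/2$, the inequality $|Be_i+zu|^2\ge0$ gives
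$$\tilde A_{ii}+|Be_i|^2+(p_i-\tilde p_i)/k\ge2zp_i/k-z^2(1-p_i/k).$$
If $p_i>1$, take $z=1/\ell$. Then $\ell$ times the right side is at least $p_i/k$. If $p_i\le1$, take $z=p_i/(k-p_i)$. Then $\ell$ times the right side is $\ell p_i^2/\{k(k-p_i)\}$, and its sum with the $i$th term on the right of (A.7) equals
$$\frac{p_i}k-\frac{p_i}{4k(k-p_i)}\ge\frac{p_i}k\Big(1-\frac1{4\ell}\Big).$$
Now $\sum(p_i-\tilde p_i)\le k\mu(\mathcal B)$, and $k-s\le\ell+2\mu(\mathcal B)$ by (A.4). Summing over $\mathcal H$, we obtain
$$E|U|+\ell\sum_{i\in\mathcal H}(\tilde A_{ii}+|Be_i|^2)\ge1-\frac sk-\frac1{4k}-\frac1{4\ell}-O(\varepsilon).$$
Let $\Xi$ be the sum of the squared entries of $B$ with both indices in $\mathcal V\cup\mathcal Z$. Substitute the last inequality in (A.6), and use (A.4) and $1/(4\ell)\le3/(8k)$. The result is
$$\Delta_{\mathcal G}+\ell\tilde A_{00}+(1-\pi)\ell/k+\ell\,\Xi\le\frac{13}{8k}+O(\varepsilon).\tag{A.8}$$

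*Step 3: an upper bound on $\alpha$.* Since $\tilde A$ vanishes on $\mathcal Z\times\mathcal Z$, we have $\Xi\ge\pi^2/k^2$. So the last two terms on the left of (A.8) total at least $\ell/k^2\ge2/(3k)$. The first two therefore total at most $23/(24k)+O(\varepsilon)\le1/3$. The two choices of $\mathcal G$ give
$$\Delta:=E(\delta1_{\mathcal B})\le1/3,\qquad \ell A_{00}\le1/3.\tag{A.9}$$
Now take $\mathcal G$ to be the whole support, and let $\pi'=\sum_{\mathcal V}p_i$. Then
$$\Xi\ge\alpha^2-2\alpha\pi'/k+(\pi+\pi')^2/k^2\ge2\alpha\pi/k.$$
Hence (A.8) gives $\ell(1-\pi)+2\pi\ell\alpha\le13/8+O(1/\gamma)$. The left side is at least $2\min(1,\ell\alpha)$, so
$$\ell\alpha\le13/16+O(1/\gamma).\tag{A.10}$$

*Step 4: a lower bound on $\alpha$.* Let $\psi(x)$ be the smaller of $a_0$ and the distance from $x$ to the nearest multiple of $\Lambda$. This function is even, subadditive and periodic with period $\Lambda$. Put $\xi_i=\psi(a_i)$ for $i\in\mathcal V$ and $\xi_i=0$ otherwise. Note that $\psi(a_i)\le t$ outside $\mathcal V$.

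The $a$-values of the $k$ plots in a block, together with $\delta$, add up to $\Lambda$. So the largest $\xi$-value in the block exceeds the sum of the other $k-1$ values by at most $\ell t+\delta\le kt+\delta1_{\mathcal B}$. The $\xi$-value of any other plot is at most the sum over the remaining plots. Multiply each of these inequalities by the $\xi$-value of its plot, add, and take expectations. With $F=\xi^TP\xi$, this gives
$$\ell\,\xi^T\Omega\xi\ge F-kt\,p^T\xi-a_0\Delta.$$
Here $F\ge p_0\xi_0^2=a_0>\beta$ and $p^T\xi\le(kF)^{1/2}$, so that $kt\,p^T\xi\le\gamma^{-1/2}F$. Thus the Rayleigh quotient of $\ell A_{\mathcal{VV}}+\Delta e_0e_0^T$ at $P^{1/2}\xi$ is at least $1-\gamma^{-1/2}$. The Frobenius norm of this matrix is at least as large. By (A.9),
$$\ell^2\alpha^2\ge(1-\gamma^{-1/2})^2-2\ell A_{00}\Delta-\Delta^2\ge2/3-2\gamma^{-1/2}.$$
As $(13/16)^2<2/3$, this contradicts (A.10) for large $\gamma$, and (a) is proved.

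**(b) Elimination of the rare controls.**

Let $\mathcal N$ be the set of common controls and $m$ its size. Let $\pi_0$ be the probability that a block has no rare control. By (a), such a block has $\delta\ge v/2$. So $\pi_0\le4k/v$ by (A.3).

For each control $i$, define a probability vector $w_i$ on $\mathcal N$. If $i$ is common, $w_i=e_i$. If $i$ is rare, $w_i$ is $a_i\Omega e_i$ restricted to $\mathcal N$. The submatrix of $L$ on the rare controls is diagonal, with entries $p_i$. Its Schur complement is
$$S=L_{\mathcal{NN}}-\sum_{i\text{ rare}}p_iw_iw_i^T,$$
which is nnd with null space spanned by $1$. Write $\|x\|^2=x^TS^+x$. Maximizing first over the rare coordinates in (3), we find that, for $1^Tu=0$,
$$u^TL^+u=\sum_{i\text{ rare}}a_iu_i^2+\Big\|\sum_iu_iw_i\Big\|^2.\tag{A.11}$$

Mark one plot in each block, choosing the rare control if there is one. Let $w=w(n)$ be the vector $w_i$ of the marked control. Let $h=h(n)$ count the controls in the other $\ell$ plots, and put $y=h+w$ and $y'=y(n')$. For rare $i$, $\ell w_i$ is the conditional mean of $h$ given that the block contains $i$. By (A.11), blocks with distinct rare controls $i,i'$ satisfy
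$$\tfrac12(a_i+a_{i'})+\tfrac12\|y-y'\|^2\le v-\ell.\tag{A.12}$$

Suppose that $m\le\ell$. The mean of $a_i$ over the rare controls is at least $(v-m)/(1-\pi_0)\ge v-\ell$. So (A.12) forces $m=\ell$, $\pi_0=0$ and $a_i=v-\ell$ for every rare $i$. It also forces $y$ to be constant. Then $h=y-w_i$ is constant on the blocks containing $i$, whence $w_i=h/\ell$ and $h=\ell y/k$. Thus $h$ is the same in all blocks. Since all $\ell$ common controls occur, $\mu$ is uniform on a sunflower.

**(c) The case $m>\ell$ is impossible.**

Put $r=m-\ell\ge1$ and $\bar h=Eh$. For $i\in\mathcal N$, part (a) gives
$$\bar h_i\ge p_i-\pi_0\ge p_i/2\ge1/(2\beta).\tag{A.13}$$
Define
$$W_y=E\|y-Ey\|^2,\quad W_w=E\|w-Ew\|^2,\quad Z=\sum_{i\in\mathcal N}\bar h_i\|e_i-\bar h/\ell\|^2.$$
With $\bar w=\sum_ip_iw_i/k$, (A.11) shows that
$$W=v-m-(1-\pi_0)+W_y,\qquad \sum_ic_i=v-m-\frac{1-\pi_0}k+\sum_ip_i\|w_i-\bar w\|^2.$$
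Separating unmarked and marked plots shows that the last sum is at least $Z+W_w$. From (4) and $W\le v-\ell$, we get
$$kZ+kW_w-\ell(m-1)\le W_y\le r+1.\tag{A.14}$$

The same two facts give $\sum_i(c_i-1+2p_i/k)\le2/k$, where every term is nonnegative. So $c_i\le2$ for all $i$. By (a) and (A.11), $\|e_i-e_{i'}\|^2\le8\beta$ for $i,i'\in\mathcal N$. Since $y/k$ is a probability vector, $\|y-y'\|^2\le8k^2\beta$.

*Step 1: application of Lemma 2.* Let $a(n)=a_i$ if $n$ contains the rare control $i$, and $a(n)=v/2$ if it contains none. Now put
$$U=v-\ell-\tfrac12\{a(n)+a(n')\}-\tfrac12\|y-y'\|^2,$$
so that $EU=r-\pi_0v/2-W_y$. There are three kinds of pairs of blocks.

- If they have distinct rare controls, then $U\ge0$ by (A.12).
- If either has no rare control, then $U\ge v-\ell-\Lambda/2-v/4-4k^2\beta\ge0$.
- If they share a rare control, then $U\ge-(2k+2)-\tfrac12\|y-y'\|^2$.

Each rare control has $p_i\le2/v$. Hence the negative part of $U$ has mean at most $(2/v)(2k+2+W_y)$, which is $O(kr/v)$ by (A.14).

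For $Ef=0$, we have
$$E\{f(n)f(n')U\}=\|E(fy)\|^2\ge\frac k{k+1}\|E(fh)\|^2-k\|E(fw)\|^2,$$
and $\|E(fw)\|^2\le W_wEf^2$. Also $1^TE(fh)=0$. By (3) and (A.1), Lemma 2 applies to $h$ and $S$ with
$$g=\frac{k+1}k\,(E'|U|+kW_w+1/v).$$
Let $q,\Sigma,\theta,\chi$ be as in that lemma, and write $\bar g=Eg=\theta+\chi$. Using (A.14) and $r+\ell(m-1)=km-2\ell$, we obtain
$$\frac k{k+1}\,\bar g\le km-2\ell-kZ-\frac{\pi_0v}2+O(kr/v).\tag{A.15}$$

*Step 2: an upper bound on $\bar g$.* Let $\hat h=\ell\sum_{j\text{ rare}}p_jw_j$, the part of $\bar h$ contributed by blocks with a rare control. By Cauchy-Schwarz,
$$S_{ii}\le p_i-\hat h_i^2/\ell^2=\bar h_i-\bar h_i^2/\ell^2+\eta_i,\tag{A.16}$$
where $\eta_i=p_i-\bar h_i+(\bar h_i^2-\hat h_i^2)/\ell^2\ge0$. Over $\mathcal N$, we have $\sum(p_i-\bar h_i)=\pi_0$ and $\sum(\bar h_i-\hat h_i)=\ell\pi_0$. Thus $\sum\eta_i\le3\pi_0$ and $\mathrm{tr}S\le\ell+3\pi_0$.

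Let $x=1-q/k$, whose entries lie in $[0,1]$. Bound the $i$th term of $Z$ by (3), using the vector $x_ie_i/\bar h_i-x/\ell$. Since $\sum\bar h_i(e_i-\bar h/\ell)=0$,
$$Z\ge\sum_{i\in\mathcal N}\{2x_i(1-\bar h_i/\ell)-x_i^2S_{ii}/\bar h_i\}+x^TSx/\ell.$$
Insert (A.13) and (A.16). Then use $x^TSx=q^TSq/k^2$ and the inequality $x_i^2/\ell^2-2x_i/\ell\ge-2x_i/k-1/k^2$, which is equivalent to $(x_i/\ell-1/k)^2\ge0$. This gives
$$kZ\ge km-2\ell-Q/k-6k\beta\pi_0,$$
where
$$Q=(\ell-q^Tq)+\{2q^T(q-\bar h)-q^TSq/\ell\}.$$
By (A.2), the first part of $Q$ is at most $\mathrm{tr}\Sigma\le(\ell+3\pi_0)\theta$. The second is at most $2(\chi\,q^TSq)^{1/2}-q^TSq/\ell\le\ell\chi$. So $Q\le(\ell+3\pi_0)\bar g$. Since $6k\beta\le v/2$, (A.15) becomes
$$\Big\{\frac1{k(k+1)}-\frac{3\pi_0}k\Big\}\bar g\le O(kr/v).$$
Therefore $\bar g=O(k^3r/v)$.

*Step 3: a lower bound on $\bar g$.* Both $(k/\ell)P_{\mathcal{NN}}-L_{\mathcal{NN}}$ and $L_{\mathcal{NN}}-S$ are nnd. By (A.13), so is $k\,\mathrm{diag}(\bar h)-S$. Also $\mathrm{tr}S\le k$. Hence (A.2), with $x_i=(q_i-\bar h_i)/\bar h_i$ in its second inequality, gives
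$$k\bar g\ge\sum_{i\in\mathcal N}\{\Sigma_{ii}+(q_i-\bar h_i)^2/\bar h_i\}.$$
The $\bar h_i$ add up to $\ell$, so at most $\ell$ of them exceed $\ell/k$. Thus at least $r$ indices have $\bar h_i\le\ell/k$. For each of these, either $|q_i-\bar h_i|\ge\bar h_i/(2k)$, or else $\Sigma_{ii}\ge q_i(1-q_i)\ge\bar h_i/(4k)$. In both cases the $i$th term above is at least $\bar h_i/(4k^2)$. By (A.13), $\bar g\ge r/(8k^3\beta)$.

Steps 2 and 3 give $v=O(k^6\beta)$. As $v\ge\gamma k^6\beta$, this is false for large $\gamma$. Theorem 3 follows, with $c=\gamma^4$. □

## Appendix 3: Proof of Theorem 4

Let $\phi=v-k$ in case (a) and $\phi=v-k+1$ in case (b). There are only finitely many possible supports. So it suffices to consider a set $\mathcal F$ of blocks that is the support of an optimal primal, with measure $\mu_b$, for infinitely many $b$. Repeating the blocks of a symmetric design or of a sunflower nearly equally often shows that $\limsup\Phi(\mu_b)\le\phi$.

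Along a subsequence, $\mu_b\to\mu$. The $a_i$ remain bounded by Lemma 1, and the $c_i$ by (4). Hence $L^+$ remains bounded, and $\mu$ is a design measure. By continuity, $\Phi(n,n')\le\phi$ for all $n,n'\in\mathcal F$, where $\Phi$ is now computed from $\mu$. By Theorem 1 or Theorem 3, $\mu$ is uniform on a symmetric design or on a sunflower, respectively. Let $n\in\mathcal F$.

(a) Let $n_1,\dots,n_v$ be the blocks of the symmetric design, and $\lambda=k\ell/(v-1)$. Then $|n-n_j|^2\le2(k-\lambda)$ for all $j$. Since $|n|^2\ge k$, the numbers $x_j=n^Tn_j-\lambda$ are nonnegative. They satisfy
$$\sum_jx_j=k-\lambda,\qquad \sum_jx_j^2=(k-\lambda)(|n|^2-\lambda)\ge(k-\lambda)^2.$$
This forces $|n|^2=k$ and $x_j=k-\lambda$ for some $j$. Thus $n=n_j$.

(b) Compare $n$ with a sunflower block whose petal does not occur in $n$. By (A.11), $n$ has at most one petal plot, and if it has one, then its other plots form the core. So in a primal with support $\mathcal F$, every block containing a petal is a sunflower block. The derivation of (7) then applies to this primal, whose petal replications total at most $b$. Its $MV_{tt}$-value is therefore at least that of the even sunflower. □

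## References

Bailey, R.A. and Cameron, P.J. (2013). Using graphs to find the best block designs. In *Topics in Structural Graph Theory*, Cambridge University Press. arXiv:1111.3768.

Bailey, R.A. and Mukerjee, R. (2026). Efficient partially replicated block designs with each replication number one or two. arXiv:2603.22712.

Deza, M. (1974). Solution d'un problème de Erdős-Lovász. *J. Combin. Theory Ser. B* 16, 166-167.

Federer, W.T. (1956). Augmented (or hoonuiaku) designs. *Hawaiian Planters' Record* 55, 191-208.

Haines, L.M. (2021). Augmented block designs for unreplicated trials. *J. Agric. Biol. Environ. Stat.* 26, 409-427.

Herzberg, A.M. and Jarrett, R.G. (2007). A-optimal block designs with additional singly replicated treatments. *J. Appl. Stat.* 34, 61-70.

Jacroux, M. (1983). Some minimum variance block designs for estimating treatment differences. *J. Roy. Statist. Soc. Ser. B* 45, 70-76.

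Lim, T. and McCann, R.J. (2020). Geometrical bounds for the variance and recentered moments. arXiv:2001.11851.

Mukerjee, R. (2023). Efficient augmented block designs for unreplicated test treatments. arXiv:2310.18692.

Takeuchi, K. (1961). On the optimality of certain type of PBIB designs. *Rep. Statist. Appl. Res. Un. Japan. Sci. Engrs.* 8, 140-145.
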